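\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\+}[1]{\boldsymbol{#1}}
\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand{\pmat}[1]{\begin{pmatrix}#1\end{pmatrix}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\x}{\+x}
\newcommand{\y}{\+y}
\newcommand{\z}{\+z}
\newcommand{\e}{\+e}
\newcommand{\w}{\+w}
\newcommand{\0}{\+0}
\newcommand{\dx}{\+{\Delta x}}
\newcommand{\dy}{\+{\Delta y}}
\newcommand{\dz}{\+{\Delta z}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Worst-Case Complexity of Primal-Dual Potential Reduction with
  Arbitrary Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The primal-dual potential reduction method with parameter $\nu$ reduces the
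duality gap of a linear program in $n$ variables by the factor $\exp(-L)$ in
$O(\nu L)$ iterations from a central starting point. For every $\gamma>0$,
$\nu\ge n^{1/2+\gamma}$ and $1\le L\le n^{1/3}$, linear programs are constructed
on which every sequence of step sizes needs $n^{-\gamma}\min(\nu L,nL^2)$
iterations. Up to the factor $n^\gamma$, this shows that the bound $O(nL)$ for
long-step potential reduction and the bound $O(nL^2)$ for primal-dual affine
scaling cannot be improved by any line search. The obstruction lies in the exact
Newton direction. With suitably chosen residuals of any fixed relative size, the
inexact version of the method needs only $O(\sqrt{n}L)$ iterations.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Primal-dual interior point methods perform best in practice when their search
direction aims at a large reduction of the duality gap, yet their complexity
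bounds are best when it aims at a small one. For a potential reduction method
one may hope that this is a weakness of the analysis. No neighbourhood of the
central path restricts its steps, and the known proofs do not use the progress
made by a line search. This paper shows that the weaker bounds are essentially
attained, however the step sizes are chosen.

Consider the pair of linear programs
\begin{alignat}{2}
  \label{eq:primal}
  &\text{minimize }\+c^T\x &\quad& \text{subject to }A\x=\+b,\;\x\ge\0, \\
  \label{eq:dual}
  &\text{maximize }\+b^T\y && \text{subject to }A^T\y+\z=\+c,\;\z\ge\0,
\end{alignat}
with real data, where $A$ has $n$ columns and full row rank. At a feasible point
with $\x,\z>\0$ let $X:=\diag(\x)$, $Z:=\diag(\z)$ and $\mu:=\x^T\z/n$. The point
is \emph{central} if $X\z=\mu\e$, with $\e$ the vector of ones. The Newton
direction with parameter $\nu$ solves
\begin{equation}
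  \label{eq:newton}
  \bmat{A&0&0 \\ 0&A^T&I \\ Z&0&X}\pmat{\dx \\ \dy \\ \dz} =
  \pmat{\0 \\ \0 \\ \sigma\mu\e-X\z}, \qquad \sigma:=\frac{n}{n+\nu}.
\end{equation}
The method of Kojima, Mizuno and Yoshise \cite{kmy1991} searches along this
direction to decrease the Tanabe-Todd-Ye potential \cite{tanabe1988,todd1990}
\begin{equation*}
  \phi(\x,\z) := \nu\ln(\x^T\z)-\sum_{i=1}^n\ln(x_iz_i/\mu).
\end{equation*}
For $\nu\ge\sqrt n$ and a central starting point it reduces the gap by the
factor $\exp(-L)$ in $O(\nu L)$ iterations. Schork and Gondzio \cite{schork2016}
proved that this bound survives a constant relative error in the direction.

Long-step methods take $\nu$ of order $n$, and the bound becomes $O(nL)$. The
limit $\nu=\infty$, $\sigma=0$ is the primal-dual affine scaling method, for
which Monteiro, Adler and Resende \cite{mar1990} obtained $O(nL^2)$. In the
opposite direction, Todd and Ye \cite{todd1994,todd1996} showed that methods of
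these types can need order $n^{1/3}$ iterations to reduce the gap by a constant
factor. The lower bound proved here matches both upper bounds, in $n$ and in
$L$, up to an arbitrarily small power of $n$.

\section{The Method with Arbitrary Step Sizes}
\label{sec:algorithm}

Algorithm~\ref{alg:free} asks nothing of a step except that it keeps the iterate
positive. It includes potential reduction with exact or approximate line search,
steps that go a fraction of the way to the boundary, and steps chosen with full
knowledge of their later effect. It also lets the parameter vary within a
constant factor.

\begin{algorithm}
  \label{alg:free}
  Given a strictly feasible $(\x^0,\y^0,\z^0)$, $\nu\in[\sqrt n,\infty]$,
  $C\ge1$ and $L\ge1$. Set $k:=0$.
  \begin{enumerate}
    \item Stop if $(\x^k)^T\z^k\le\exp(-L)\,(\x^0)^T\z^0$.
    \item Choose $\nu_k\in[\nu,C\nu]$ and solve \eqref{eq:newton} with parameter
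      $\nu_k$.
    \item Choose any $\alpha_k>0$ with $\x^k+\alpha_k\dx>\0$ and
      $\z^k+\alpha_k\dz>\0$.
    \item Add $\alpha_k(\dx,\dy,\dz)$ to the iterate, increase $k$ and return to
      step 1.
  \end{enumerate}
\end{algorithm}

The main result is the following. Its linear programs are described in
Section~\ref{sec:lp} and analysed in Section~\ref{sec:proof1}.

\begin{theorem}
  \label{thm:lower}
  Let $\gamma\in(0,1/2]$ and $C\ge1$, and let $n$ be even and sufficiently large
  in terms of $\gamma$ and $C$. For all $\nu\in[n^{1/2+\gamma},\infty]$ and
  $L\in[1,n^{1/3}]$ there is a linear program with $n$ variables for which
  $(\e,\0,\e)$ is feasible, and on which every run of Algorithm~\ref{alg:free}
  from this point takes at least
  \begin{equation*}
    n^{-\gamma}\min(\nu L,\,nL^2)
  \end{equation*}
  iterations.
\end{theorem}

To compare with inexact directions, let $D:=X^{1/2}Z^{-1/2}$, $W:=(XZ)^{1/2}$,
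$\w:=W\e$ and $\+r:=\sigma\mu W^{-1}\e-\w$. The feasible method of
\cite[Algorithm~1]{schork2016} replaces the last block of \eqref{eq:newton} by
$D^{-1}\dx+D\dz=\+r+\+\xi$. For a fixed $\kappa\in[0,1)$ it accepts any residual
with
\begin{equation}
  \label{eq:inexact}
  -\+r^T\+\xi\le\kappa\norm{\+r}^2, \qquad
  \norm{\+\xi}\le\kappa\min\left(\norm{D^{-1}\dx},\norm{D\dz}\right),
\end{equation}
and any step that lowers $\phi$ by at least $0.15(1-\kappa)^4$. All norms are
Euclidean. The second theorem, proved in Section~\ref{sec:proof2} by classical
arguments, shows that Theorem~\ref{thm:lower} is nearly sharp and that it
depends on the directions being exact.

\begin{theorem}
  \label{thm:upper}
  Let any linear program, a central starting point and $L\ge1$ be given.
  \begin{enumerate}
    \item[(a)] For $\nu\in[\sqrt n,\infty]$, Algorithm~\ref{alg:free} has a run
      with $\nu_k=\nu$ that takes $O(\min(\nu L,nL^2))$ iterations.
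    \item[(b)] For $\kappa\in(0,1)$ and $4\sqrt n/\kappa\le\nu<\infty$, the
      inexact method has a run that reduces the gap by the factor $\exp(-L)$ in
      $\lceil20\sqrt nL/\kappa\rceil$ iterations.
  \end{enumerate}
\end{theorem}

The construction views a complementary pair $(x_i,z_i)$ as a \emph{node} with
\emph{input} $p_i$, \emph{output} $q_i$ and \emph{weight} $v_i$, where
\begin{equation}
  \label{eq:node}
  p_i:=x_i-z_i,\qquad v_i:=x_iz_i,\qquad q_i:=x_i+z_i=\sqrt{p_i^2+4v_i}.
\end{equation}
Thus a node computes a smoothed absolute value. A prime denotes the derivative
along the Newton direction, called the \emph{speed}. A superscript $+$ denotes
the value after a step of size $\alpha$. The last block of \eqref{eq:newton}
becomes
\begin{equation}
  \label{eq:speed}
  q_i'=t_ip_i'+g_i,\qquad t_i:=\frac{p_i}{q_i}\in(-1,1),\qquad
  g_i:=\frac{2(\sigma\mu-v_i)}{q_i}.
\end{equation}
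With $\theta:=1-\sigma$ and $\lambda:=\alpha\theta$, the step gives
\begin{equation}
  \label{eq:weight}
  v_i^+=(1-\alpha)v_i+\alpha\sigma\mu+\frac{\alpha^2}{4}
  \left(q_i'^2-p_i'^2\right),\qquad \mu^+=(1-\lambda)\mu.
\end{equation}
So a node loses weight when it slows down the signal passing through it.

The term $g_i$ is large when $x_i$ and $z_i$ are both small. The next lemma
limits how closely any choice of step size can approach this situation.

\begin{lemma}
  \label{lem:corner}
  Suppose that $|p_i'|\le S$, where $S\ge\sqrt\mu$, and that a step of size
  $\alpha\le1/2$ keeps $x_i$ and $z_i$ positive. Then
  $q_i^+\ge\min(q_i,\sigma\mu/(4S))$.
\end{lemma}
\begin{proof}
  Drop the index. Since $4v\le q^2$, \eqref{eq:speed} gives
  $q'\ge-S+2\sigma\mu/q-q/2$. If $q\le\sigma\mu/(2S)$, then
  $q'\ge-S+4S-S/4>0$. Otherwise the claim is clear unless $q^+<q/2$. In that
  case $q/2<\alpha S+q/4$, so $\alpha>q/(4S)$. The claim now follows from
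  \begin{equation*}
    qq^+\ge xz^++zx^+=(2-\alpha)v+\alpha\sigma\mu\ge\alpha\sigma\mu. \qedhere
  \end{equation*}
\end{proof}

\section{The Linear Program}
\label{sec:lp}

A \emph{network} consists of $n/2$ nodes subject to constraints
$\+p=Q\+q+\+f$, where $Q$ is an orthogonal matrix and $\+f$ a constant vector.

\begin{lemma}
  \label{lem:network}
  Suppose that a network has a positive solution in which all weights are $1$.
  Then there is a linear program with $n$ variables, feasible at $(\e,\0,\e)$,
  on which Algorithm~\ref{alg:free} is equivalent to the same iteration on the
  network started from that solution. In the network, $\mu$ is the mean weight
  and the direction is the unique solution of $\+p'=Q\+q'$ and
  \eqref{eq:speed}.
\end{lemma}
\begin{proof}
  The constraints define an affine space $\mathcal A\subset\mathbb R^n$ of pairs
  $(\x,\z)$. Its direction space $\mathcal S$ has dimension $n/2$, and
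  $\dx^T\dz=0$ on $\mathcal S$ because $Q$ is orthogonal. Let $\Pi$ exchange the
  two halves of a vector. By polarization, $\Pi\mathcal S=\mathcal S^\perp$.

  Take $\mathcal A$ as the solution set of the equations in \eqref{eq:primal},
  and take the image of the given solution under $\Pi$ as the cost vector. The
  dual slacks then range over $\Pi\mathcal A$. If the dual slack is the image of
  the primal point under $\Pi$, the same holds for the direction, because
  \eqref{eq:newton} has a unique solution and is invariant under this exchange.
  Hence \eqref{eq:newton} consists of two copies of the network system. Finally,
  scaling the columns moves the starting point to $(\e,\0,\e)$ without changing
  the algorithm.
\end{proof}

The idea of the construction is as follows. Almost all nodes combine to produce
a signal that moves by about $\lambda\sqrt{n\mu}$ in a step. A few nodes fold
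this signal repeatedly into a very short interval. They cannot pass on a long
displacement, so by \eqref{eq:weight} they lose weight of order
$n\lambda^2\mu$. Centering returns only $\alpha\sigma\mu=n\lambda\mu/\nu_k$ to
each of them, so in the long run $\lambda$ cannot much exceed $1/\nu$.

The parameters are
\begin{gather*}
  \eta:=\gamma/10^4,\qquad M:=\lceil n^\eta\rceil,\qquad
  H:=\lceil10\ln n\rceil,\qquad h:=2HM+2,\\
  \eps:=n^{-1/25},\qquad \nu_*:=\min(\nu,nL),\qquad \rho:=M^2/\nu_*.
\end{gather*}
Note that $n^{1/2}\le\nu_*\le n^{4/3}$. The network is assembled from three
kinds of parts.

\paragraph{Groups.}
A group has $N$ nodes, one input $p$ and one output $q$. They are tied to the
inputs and outputs of its nodes by the orthogonal relation
\begin{equation*}
  \+p=p\,\e/\sqrt N+(I-\e\e^T/N)\+q,\qquad q=\e^T\+q/\sqrt N.
\end{equation*}
Its nodes will start in equal states, and they remain so by symmetry. A group
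therefore obeys \eqref{eq:node}--\eqref{eq:weight} like a single node, with $v$
its total weight and with $\sigma\mu$ replaced by $N\sigma\mu$.

\paragraph{Sawteeth.}
Let $J:=\lceil(L+\ln n)/\eps\rceil$ and $a_j:=a_0(1-\eps)^j$, where $a_0:=n$
unless stated otherwise. A sawtooth with input $y$ is a chain of nodes
$J,J-1,\dots,0$ with
\begin{equation*}
  p_J=y-a_J,\qquad p_{j-1}=q_j-(a_{j-1}-a_j).
\end{equation*}
The \emph{ideal} sawtooth is obtained by setting $q_j=|p_j|$ throughout. The
output is $q_0$ minus a constant, chosen so that the ideal output vanishes at
$y=a_J$.

\paragraph{Absorbers.}
An absorber has a main input $y_1$, a further $HM$ side inputs, and $H$ layers
of $M$ nodes. Layer $j$ takes $y_j$ and $M$ side inputs and multiplies them by
an orthogonal matrix whose first column is $\e/\sqrt{M+1}$. The first $M$
components of the result are the inputs of its nodes, and the last one leaves
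the absorber. The outputs of the nodes are multiplied by an orthogonal matrix
whose first row is $\e^T/\sqrt M$. This produces
\begin{equation*}
  y_{j+1}=\frac1M\sum_{i=1}^M\sqrt M\,q_i
\end{equation*}
and $M-1$ other components, which leave the absorber. So does $y_{H+1}$.

Put $R_j:=2\eps(0.8)^{j-1}$, $m_1:=0$, $m_j:=R_j$ for $j\ge2$, and
$\chi:=\sqrt{M/(M+1)}$. The side inputs of a layer can contribute any vector in
$\mathbb R^{M+1}$ with sum zero. Hence there is a vector $\+o\in\mathbb R^{HM}$
with $\norm{\+o}=O(\sqrt{HM}\eps)$ such that, for any $\tau$, the side inputs
$\tau\+o$ give
\begin{equation}
  \label{eq:offset}
  \sqrt M\,p_i=\chi y_j-(m_j+i\rho)\tau,\qquad i=1,\dots,M,
\end{equation}
in every layer $j$.

\paragraph{Wiring.}
There are $100$ \emph{stages}, and stage $r$ consists of $h+100-r$ groups. For
$r<100$ its outputs are multiplied by an orthogonal matrix whose first row is
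constant and positive. The first component enters a sawtooth, and the others are
the inputs of stage $r+1$.

The $h$ outputs of stage $100$ are multiplied by an orthogonal matrix that maps
$\e/\sqrt h$ to the unit vector $(o_0,o_0,\+o,\+o)$, where
$o_0=1/\sqrt2-o(1)$. The first two components enter two \emph{driving} sawteeth,
one with $a_0=n$ and one with $a_0=n\sqrt{1-\eps}$. Their outputs are the main
inputs of two absorbers. The remaining components are the side inputs of these
absorbers.

The outputs of the first $99$ sawteeth and the $h$ signals leaving the absorbers
form the \emph{return vector} $\+\pi$, which is the input of stage 1.

Choose $N$ as large as possible so that at most $n/2$ nodes are used. Each of
the $O(h)$ nodes left over is given the constraint $p_i=q_i-2$. Such a node has
$p_i'=q_i'$, so its weight stays equal to $\mu$. Every signal is used exactly
once and all junctions are orthogonal up to constants, so the result is a
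network. Nodes outside the groups are called \emph{light}. There are
$O(n^{28/75})$ of them, which is at most $n^{3/8}/M^{10}$ for large $n$.

\section{Proof of Theorem~\ref{thm:lower}}
\label{sec:proof1}

The run starts with $\mu=1$. At each iterate define
\begin{equation*}
  T:=\sqrt{n\mu},\qquad s:=\theta T,\qquad \delta:=\alpha s=\lambda T,\qquad
  \omega:=\alpha\sigma+\lambda/L.
\end{equation*}
The range of $\nu_k$ implies
\begin{equation}
  \label{eq:basic}
  \sigma\mu=\frac{sT}{\nu_k},\qquad s\ge\tfrac12n^\gamma\sqrt\mu,\qquad
  \frac{n\lambda}{C\nu_*}\le\omega\le\frac{2n\lambda}{\nu_*}.
\end{equation}
The groups are compared with a fictitious group whose input is always zero. Its
output $\beta$ starts at $2\sqrt N$ and evolves by
\begin{equation*}
  \beta':=2(N\sigma\mu-\beta^2/4)/\beta,\qquad \beta^+:=\beta+\alpha\beta'.
\end{equation*}
Set $\tau:=\sqrt h\,\beta$. Two more quantities are needed. With the sum taken
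over the nodes of both absorbers, and with $E$ starting at $0$, let
\begin{equation*}
  \Phi:=\sum_i(v_i/\mu)^{1+\eta},\qquad
  E^+:=(1-\alpha\sigma/2)E+n\lambda^2.
\end{equation*}

It will be shown by induction that, as long as $\mu\ge\exp(-L)$, one has
$\beta>0$ and
\begin{subequations}
\label{eq:inv}
\begin{alignat}{2}
  \label{eq:inv1} \norm{\+\pi}&\le2M\eps T, \\
  \label{eq:inv2} |v_i-\mu|&\le ME\mu &\quad&\text{for light nodes},\\
  \label{eq:inv3} |v-\beta^2/4|&\le\eps^{(r-1)/2}ME\mu
    &&\text{for groups in stage }r,\\
  \label{eq:inv4} q_i&\ge c_1T/\nu &&\text{in the sawteeth},\\
  \label{eq:inv5} q_i&\ge c_2\sqrt M\,T/\nu &&\text{in the absorbers},\\
  \label{eq:inv6} M^3\Phi+E&\le M^8\left(2+\ln(1/\mu)/L\right).
\end{alignat}
\end{subequations}
The constants $c_1,c_2\in(0,1]$ are fixed after Lemma~\ref{lem:speeds}. Implied
constants may depend on $\gamma$, $C$, $c_1$ and $c_2$. All asymptotic
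statements are for $n\to\infty$, uniformly in $\nu$, $L$ and the run. In
particular, $M^\eta$ exceeds every fixed power of $H$.

The next three lemmas assume $\mu\ge\exp(-L)$, $\beta>0$ and \eqref{eq:inv}.
Then $E\le3M^8$, so $1+ME\le M^{10}$, and every light node has
$v_i\le M^{10}\mu$. The first lemma locates the signals.

\begin{lemma}
  \label{lem:signals}
  \begin{enumerate}
    \item[(i)] $\tau=\Theta(T)$ and $-\tau'=\Theta(s)$, with absolute constants.
    \item[(ii)] The outputs of stage $r$ satisfy
      $\norm{\+q-\beta\e}\le\eps^{1+r/2}T$.
    \item[(iii)] In each sawtooth, all nodes but at most one have
      $|p_i|\ge\eps^2\tau/4$. In at least one driving sawtooth all nodes do.
    \item[(iv)] In each layer, all nodes but at most one have
      $|p_i|\ge\rho\tau/(3\sqrt M)$.
    \item[(v)] $\norm{\+\pi}\le M\eps T$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (i) Let $G=(100+o(1))h$ be the number of groups. The mean weight of all nodes
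  is $\mu$, so \eqref{eq:inv2} and \eqref{eq:inv3} give
  \begin{equation*}
    |\beta^2/4-N\mu|\le(n^{3/8}/G+M^{10})\mu=o(\theta N\mu).
  \end{equation*}
  Here $NG=(1/2-o(1))n$ and $\theta n\ge\sqrt n$ were used. It follows that
  $\beta=(2+o(1))\sqrt{N\mu}$ and $\beta'=-(1+o(1))\theta\sqrt{N\mu}$. This
  proves (i) and also shows $\beta\ge T/M$.

  (ii) By \eqref{eq:inv1} for $r=1$, and by induction for $r>1$, the input of
  stage $r$ has norm at most $2M\eps^{(r+1)/2}T$. Each group satisfies
  \begin{equation*}
    |q-\beta|\le|q^2-\beta^2|/\beta\le\left(p^2+4|v-\beta^2/4|\right)/\beta.
  \end{equation*}
  Summing over the at most $M^2$ groups of the stage gives
  \begin{equation*}
    \norm{\+q-\beta\e}\le4M^3\eps^{r+1}T+4M^{13}\eps^{(r-1)/2}T/n
    \le\eps^{1+r/2}T.
  \end{equation*}

  (iii) By (ii), the input $y$ of any sawtooth lies in $[\tau/2,2\tau]$, and
  hence in some interval $[a_j,a_{j-1}]$ with $1\le j\le J$. Consider first the
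  ideal sawtooth. It has $p_i=y-a_i$ for $i\ge j-1$. Downward induction gives,
  for $i<j-1$,
  \begin{equation*}
    -\eps a_i\le p_i\le\eps a_{i+1}-\eps a_i=-\eps^2a_i.
  \end{equation*}
  Thus $|p_i|<\eps^2y$ is possible only when $|y-a_i|<\eps^2y$, which holds for
  at most one $i$. Moreover, the ideal output has slope $\pm1$ in $y$, with the
  sign changing at each $a_i$. The intervals shrink as $i$ grows, so an
  alternating sum bounds its modulus by $a_{j-1}-a_j\le2\eps y$.

  Since $0\le q_i-|p_i|\le2\sqrt{v_i}$, all actual signals in the sawtooth
  differ from the ideal ones by at most $2n^{3/8}\sqrt\mu=o(\eps^2T)$. This
  proves the first claim. The inputs of the two driving sawteeth differ by
  $O(n^{-2}T)$, and their thresholds interlace at relative distance about
  $\eps/2$. So one of them has $|y-a_i|\ge\eps^2y$ for all $i$.

  (iv) By (ii) with $r=100$, equation \eqref{eq:offset} holds with an error
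  $O(\sqrt M\,n^{-2}T)=o(\rho\tau)$. Its right-hand sides are spaced $\rho\tau$
  apart.

  (v) Each sawtooth has output $O(\eps T)$. An absorber involves no constants,
  so the squared norm of its outputs equals that of its inputs plus
  $4\sum_iv_i$. This is $O(HM\eps^2T^2)$, and $H=o(M)$.
\end{proof}

A node that violates the bound in (iii) or (iv) is called \emph{exceptional}.
The other nodes of the sawteeth and absorbers are \emph{regular}.

\begin{lemma}
  \label{lem:speeds}
  There are an absolute constant $C_1\ge1$ and a constant $C_2\ge1$ depending
  only on $c_1$ such that the following hold for large $n$.
  \begin{enumerate}
    \item[(i)] In stage $r$, $\norm{\+p'}=O(\eps^{(r-1)/2}s)$ and
      $\norm{\+q'-\beta'\e}=O(\eps^{r/2}s)$.
    \item[(ii)] All speeds in the sawteeth are $O(s)$, and $|p_i'|\le C_1s$ at
      their exceptional nodes. At least one absorber has $|y_1'|=\Omega(s)$.
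    \item[(iii)] In layer $j$ of either absorber,
      $\sqrt M\,p_i'=\chi y_j'+O(\eps s)$ and $|p_i'|\le C_2s/\sqrt M$.
    \item[(iv)] In the absorbers, $|g_i|$ and $\sigma\mu/q_i$ are
      $O(sM^{-3/2})$ at regular nodes and $O(sM^{-1/2})$ at exceptional nodes.
  \end{enumerate}
\end{lemma}
\begin{proof}
  The terms $g_i$ are bounded first. A light node has
  $|g_i|\le2\sigma\mu/q_i+\sqrt{v_i}$, and
  $\sqrt{v_i}\le M^5\sqrt\mu=o(sM^{-3/2})$. Part (iv) follows from
  \eqref{eq:basic}, \eqref{eq:inv5} and Lemma~\ref{lem:signals}(iv). Likewise,
  \eqref{eq:inv4} gives $|g_i|\le3s/c_1$ at an exceptional node of a sawtooth.
  Over the regular nodes of a sawtooth,
  \begin{equation}
    \label{eq:saw}
    \sum|g_i|=O\left(\frac{n^{3/8}\mu}{\eps^2T}\right)=o(s),\qquad
    \sum(1-t_i^2)=\sum\frac{4v_i}{q_i^2}=o(1).
  \end{equation}

  Let $B:=\max(1,\norm{\+\pi'}/s)$. Each group has $q\ge\beta/2\ge T/(2M)$ and
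  \begin{equation*}
    q'-\beta'=\frac{pp'+2(\beta^2/4-v)+\beta'(\beta-q)}{q}.
  \end{equation*}
  Using $|p|\le2M\eps T$ and $\mu/T\le s/\sqrt n$, one obtains in stage $r$
  \begin{equation*}
    \norm{\+q'-\beta'\e}\le4M^2\eps\norm{\+p'}
    +O\left(M^{12}n^{-1/2}\eps^{(r-1)/2}+M\eps^{1+r/2}\right)s.
  \end{equation*}
  By induction on $r$, it follows that $\norm{\+p'}\le B\eps^{(r-1)/2}s$ and
  $\norm{\+q'-\beta'\e}\le B\eps^{r/2}s$. The speeds passed from the stages to
  the sawteeth and absorbers therefore have norm $O(s+B\sqrt\eps s)$.

  From there to $\+\pi'$, the speeds undergo orthogonal maps, multiplications by
  the $t_i$ and additions of the $g_i$. The $g_i$ add $O(s)$ to the norm in each
  of the $101$ sawteeth and $O(s/\sqrt M)$ in each of the $2H$ layers. Hence
  $B=O(1+B\sqrt\eps)$. So $B=O(1)$, which proves (i).

  The input speed of each sawtooth now has modulus between $|\tau'|/2$ and
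  $2|\tau'|$. An exceptional node is preceded only by regular ones, and one
  driving sawtooth has only regular nodes. Thus (ii) follows from
  \eqref{eq:saw}, and $|y_1'|/s$ is bounded in terms of $c_1$ alone.

  The side inputs have speed $\tau'\+o$ up to an error $O(n^{-2}s)$, which gives
  the first formula in (iii). Together with (iv) it implies
  \begin{equation}
    \label{eq:layer}
    y_{j+1}'=\chi y_j'\cdot\frac1M\sum_{i=1}^Mt_i+O(s/M).
  \end{equation}
  Therefore $|y_j'|\le|y_1'|+O(Hs/M)=|y_1'|+o(s)$, which completes (iii).
\end{proof}

From now on $c_1:=1/(4CC_1)$ and $c_2:=1/(4CC_2)$. The following lemma is the
central estimate. It charges the square of every step to the absorbers.

\begin{lemma}
  \label{lem:main}
  If a step with $\lambda\le3M^4/\sqrt n$ keeps the iterate positive, then
  \begin{equation}
    \label{eq:main}
    M^3\Phi^++n\lambda^2\le(1-\alpha\sigma/2)M^3\Phi+M^8\omega.
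  \end{equation}
\end{lemma}
\begin{proof}
  The assumption gives $\alpha\le6M^4n^{-\gamma}\le1/4$. For the absorber nodes
  write
  \begin{equation*}
    d:=\frac{n\lambda^2}{M}=\frac{\delta^2}{M\mu},\qquad
    u_i:=\left(1-\frac{\alpha\sigma}2\right)\frac{v_i}{\mu},\qquad
    \ell_i:=\frac{(1-t_i^2)(\alpha p_i')^2}{8\mu}.
  \end{equation*}
  Call a node \emph{small} if $q_i<\delta/\sqrt M$. The first aim is to show
  that
  \begin{equation}
    \label{eq:onenode}
    v_i^+/\mu^+\le u_i-\ell_i+O(\omega)+k_i,
  \end{equation}
  where $k_i=O(d/M)$ at small regular nodes, $k_i=O(d)$ at small exceptional
  nodes, and $k_i=0$ otherwise. Inserting \eqref{eq:speed} into
  \eqref{eq:weight} gives
  \begin{equation*}
    v_i^+=(1-\alpha)v_i+\alpha\sigma\mu-2\mu\ell_i
    +\frac{\alpha^2}4\left(2t_ip_i'g_i+g_i^2\right).
  \end{equation*}
  For small nodes, \eqref{eq:onenode} follows from
  Lemma~\ref{lem:speeds}(iii),(iv) and $1-\alpha\le(1-\alpha\sigma)(1-\lambda)$.

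  For the other nodes, $\zeta:=\alpha p_i'/q_i$ and $\alpha\sigma\mu/q_i^2$ are
  $O(1)$, and $2\mu\ell_i=v_i\zeta^2$. The last term above equals
  \begin{equation*}
    \alpha(\sigma\mu-v_i)t_i\zeta+\frac{\alpha^2(\sigma\mu-v_i)^2}{q_i^2}
    \le O(\alpha\sigma\mu)+\tfrac12v_i\zeta^2+\alpha^2v_i.
  \end{equation*}
  Here $\alpha^2=(\alpha\sigma+\lambda)^2\le\alpha\sigma/2+2\lambda^2$ and
  $\lambda^2v_i/\mu\le\lambda/L$. Division by $\mu^+=(1-\lambda)\mu$ gives
  \eqref{eq:onenode}.

  Now apply the convex increasing function $F(u):=\max(u,0)^{1+\eta}$ to
  \eqref{eq:onenode}. Since $v_i^+/\mu^+\le n$ and $F'\le2M$ on $[0,n]$, the
  term $O(\omega)$ contributes $O(M\omega)$. Small nodes have $u_i=O(d)$, so
  $k_i$ contributes $O(d^\eta k_i)$, and $\sum k_i=O(Hd)$. Finally,
  $F(u-\ell)\le F(u)-u^\eta\min(\ell,u)$ for $u,\ell\ge0$. Summation gives
  \begin{equation}
    \label{eq:sum}
    \Phi^+\le(1-\alpha\sigma/2)\Phi+M^3\omega+O(Hd^{1+\eta})-\Gamma,\qquad
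    \Gamma:=\sum_iu_i^\eta\min(\ell_i,u_i).
  \end{equation}

  If $\lambda<M^4/\nu_*$, then $d=O(M^3\omega)$ by \eqref{eq:basic}. As
  $d^\eta\le M$ and $\Gamma\ge0$, \eqref{eq:main} follows from \eqref{eq:sum}.

  Assume therefore that $\lambda\ge M^4/\nu_*$. Then
  \begin{equation}
    \label{eq:long}
    \omega=O(d/M^3),\qquad M\rho\tau=O(\delta/M),\qquad d\ge n^{-2}.
  \end{equation}
  It suffices to prove
  \begin{equation}
    \label{eq:goal}
    \Gamma=\Omega(M^\eta d^{1+\eta}),
  \end{equation}
  because the last two terms in \eqref{eq:sum} then add up to at most
  $-d^{1+\eta}\le-d/M^2=-n\lambda^2/M^3$.

  Take an absorber with $|y_1'|=\Omega(s)$. Call a node \emph{clear} if it is
  regular and $|t_i|\ge1-H^{-2}$. Call a layer clear if all but at most
  $\sqrt M$ of its nodes are clear.

  In a layer with $|y_j'|\ge|y_1'|/2$, the clear nodes all have $t_i$ of the
  same sign. To see this, suppose that two of them have opposite signs. Their
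  inputs are so close together that $\sqrt M|p_i|=O(M\rho\tau)=O(\delta/M)$ for
  both, and hence $\sqrt M\,q_i=O(\delta/M)$. By
  Lemma~\ref{lem:speeds}(iii),(iv), one of the two has
  $\sqrt M\,q_i'\le-|y_j'|/2=-\Omega(s)$. This node would have $q_i^+<0$,
  contrary to positivity.

  If such a layer is clear, \eqref{eq:layer} therefore gives
  $|y_{j+1}'|\ge|y_j'|-O(s/H^2)$. By induction,
  \begin{equation}
    \label{eq:through}
    |y_j'|\ge|y_1'|/2=\Omega(s)\quad\text{whenever layers $1,\dots,j-1$ are
    clear.}
  \end{equation}

  \emph{Case 1: some layer is not clear.} The first such layer contains at least
  $\sqrt M-1$ regular nodes with $1-t_i^2\ge H^{-2}$. By \eqref{eq:through} they
  have $\ell_i=\Omega(d/H^2)$. Since $v_i^+>0$, \eqref{eq:onenode} and
  \eqref{eq:long} give $u_i\ge\ell_i-O(d/M)=\Omega(d/H^2)$. Thus
  $\Gamma=\Omega(\sqrt M(d/H^2)^{1+\eta})$, which implies \eqref{eq:goal}.

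  \emph{Case 2: all layers are clear.} Then $|y_j^+-y_j|=\Omega(\delta)$ for all
  $j$. Say that layer $j$ is \emph{in range} if both $y_j$ and $y_j^+$ lie
  within $R_j\tau$ of $m_j\tau$. A layer in range has $R_j\tau=\Omega(\delta)$.
  Layer 1 is in range, because $|y_1|\le(\sqrt2+o(1))\eps\tau$ by the proof of
  Lemma~\ref{lem:signals}(iii) and $\delta=o(\eps\tau)$. Layer $H$ is not,
  because $R_H\le n^{-2}$ and $\lambda\ge n^{-4/3}$. So there is a $j$ such that
  layer $j$ is in range and layer $j+1$ is not.

  In layer $j$, equation \eqref{eq:offset} with its error bound,
  \eqref{eq:long} and Lemma~\ref{lem:speeds}(iii) give
  \begin{equation*}
    \sqrt M\max(|p_i|,|p_i^+|)\le(1+o(1))R_j\tau.
  \end{equation*}
  At clear nodes the same bound holds for $q_i$ and $q_i^+$, since
  \begin{equation*}
    q_i=|p_i|/|t_i|,\qquad q_i^+=(1-t_i^2)q_i+t_ip_i^++\alpha g_i.
  \end{equation*}
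  On the other hand, $y_{j+1}$ and $y_{j+1}^+$ are positive, so one of them
  exceeds $2R_{j+1}\tau=1.6R_j\tau$. They are the means of the numbers
  $\sqrt M\,q_i$ and $\sqrt M\,q_i^+$. At most $\sqrt M$ nodes are not clear, so
  one of these has $\max(q_i,q_i^+)\ge R_j\tau/2$.

  As $|q_i^+-q_i|=O(\delta/\sqrt M)$, this node has $q_i\ge R_j\tau/3$ and
  therefore $t_i=o(1)$. Consequently $\ell_i=\Omega(d)$ and
  $u_i=\Omega(q_i^2/\mu)=\Omega(Md)$. This node alone gives \eqref{eq:goal}.
\end{proof}

It remains to start and close the induction.

\begin{lemma}
  \label{lem:induction}
  The network has a positive solution with all weights $1$ from which every run
  has the following property. At each iterate with $\mu\ge\exp(-L)$, conditions
  \eqref{eq:inv} hold, and the step taken satisfies $\lambda\le2M^4/\sqrt n$ and
  \eqref{eq:main}.
\end{lemma}
\begin{proof}
  Give every node the weight $1$. Feed any vector of norm at most
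  $2M\eps\sqrt n$ into stage 1, and compute all other signals from
  \eqref{eq:node} and the wiring. The proof of Lemma~\ref{lem:signals} used
  \eqref{eq:inv1} only for the vector entering stage 1, and did not use
  \eqref{eq:inv4} or \eqref{eq:inv5}. It shows that the resulting return vector
  lies in the same ball. Brouwer's fixed point theorem gives a solution of the
  network that satisfies \eqref{eq:inv1}. The other conditions hold because
  $E=0$, $\Phi=2HM$ and $q_i\ge2$.

  Suppose that \eqref{eq:inv} holds at an iterate. For a step with
  $\lambda\le3M^4/\sqrt n$ one has $\omega\le1$, so \eqref{eq:main} and
  \eqref{eq:inv6} give $n\lambda^2\le4M^8$. A longer step cannot keep the
  iterate positive, since the step with $\lambda=3M^4/\sqrt n$ would then do so
  too. Hence every permitted step has $\lambda\le2M^4/\sqrt n$ and satisfies
  \eqref{eq:main}. In particular $\alpha\le1/4$, $\delta=o(\eps^2T)$ and
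  $\beta^+>0$.

  The conditions are now checked at the next iterate. Condition \eqref{eq:inv1}
  follows from Lemma~\ref{lem:signals}(v), because $\+\pi$ changes by
  $O(\delta)$. By \eqref{eq:weight} and Lemma~\ref{lem:speeds}, light nodes and
  groups in stage $r$ satisfy
  \begin{align*}
    v_i^+-\mu^+&=(1-\alpha)(v_i-\mu)+O(\delta^2),\\
    v^+-(\beta^+)^2/4&=(1-\alpha)(v-\beta^2/4)
    +\tfrac14\alpha^2(q'^2-\beta'^2-p'^2)\\
    &=(1-\alpha)(v-\beta^2/4)+O(\eps^{(r-1)/2}\delta^2).
  \end{align*}
  Since $(1-\alpha)\mu\le(1-\alpha\sigma/2)\mu^+$ and
  $\delta^2=n\lambda^2\mu$, the definition of $E^+$ gives \eqref{eq:inv2} and
  \eqref{eq:inv3}.

  Regular nodes of the sawteeth keep $q_i^+=\Omega(\eps^2T)$, which implies
  \eqref{eq:inv4}. For exceptional ones apply Lemma~\ref{lem:corner} with
  $S=C_1s$, noting that $\sigma\mu/(4S)=T/(4C_1\nu_k)\ge c_1T/\nu$ and
  $T^+\le T$. The same lemma with $S=C_2s/\sqrt M$ gives \eqref{eq:inv5}. In
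  both cases $S\ge\sqrt\mu$ by \eqref{eq:basic}.

  Finally, \eqref{eq:main} yields
  \begin{equation*}
    M^3\Phi^++E^+\le(1-\alpha\sigma/2)(M^3\Phi+E)+M^8(\alpha\sigma+\lambda/L).
  \end{equation*}
  This preserves \eqref{eq:inv6}, because $\ln(1/\mu^+)\ge\ln(1/\mu)+\lambda$.
\end{proof}

To prove Theorem~\ref{thm:lower}, take the linear program given by
Lemmas~\ref{lem:network} and~\ref{lem:induction}. Let a run stop after $K$
iterations, and let $\Lambda$ be the sum of its values of $\lambda$. Each of them
is at most $1/2$, so $-\ln(1-\lambda)\le2\lambda$ and $\Lambda\ge L/2$. In
particular $n\Lambda/\nu_*\ge1/2$. Summing \eqref{eq:main} over the run and using
\eqref{eq:basic} gives
\begin{equation*}
  n\sum\lambda^2\le2HM^4+\frac{2M^8n\Lambda}{\nu_*}
  \le\frac{4M^8n\Lambda}{\nu_*}.
\end{equation*}
By the Cauchy-Schwarz inequality,
\begin{equation*}
  K\ge\frac{\Lambda^2}{\sum\lambda^2}\ge\frac{L\nu_*}{8M^8}
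  \ge n^{-\gamma}\min(\nu L,nL^2),
\end{equation*}
which is the claimed bound.

\begin{remark}
  The infeasible potential reduction method \cite[Algorithm~2]{schork2016}, with
  exact directions and started at $(\e,\0,\e)$, performs a run of
  Algorithm~\ref{alg:free} on these programs. It therefore cannot reach the
  required gap any sooner.
\end{remark}

\section{Proof of Theorem~\ref{thm:upper}}
\label{sec:proof2}

For finite $\nu\ge\sqrt n$, some step along the exact direction lowers $\phi$ by
$0.15$; see \cite{kmy1991} or \cite[Lemma~4]{schork2016} with $\kappa=0$. The
inequality $\phi\ge\nu\ln(\x^T\z)$ holds everywhere and is an equality at a
central point. Hence $O(\nu L)$ iterations suffice.

The bound $O(nL^2)$ is needed only for $\nu\ge n$, where $\theta\ge1/2$.
Following \cite{mar1990}, take the fixed step size $\alpha:=1/(6nL)$. Let
$\psi:=\min_iv_i/\mu\le1$ and suppose that $\psi\ge1/2$. Then
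$\norm{\+r}^2\le\sum_i(v_i+\mu^2/v_i)\le3n\mu$. The products
$\Delta x_i\Delta z_i$ sum to zero and are at most $r_i^2/4$, so each is at least
$-3n\mu/4$. It follows that
\begin{equation*}
  v_i^+\ge\psi\mu^+-\tfrac34\alpha^2n\mu\ge(\psi-\alpha^2n)\mu^+.
\end{equation*}
The same estimate holds for shorter steps, so positivity is kept. In
$\lceil2L/\alpha\rceil\le18nL^2$ iterations, $\psi$ falls by at most $1/2$ and
the gap is reduced as required. This proves (a).

Part (b) rests on the observation that the short-step method
\cite{kmy1989,monteiro1989} is an inexact long-step method. Put
\begin{equation*}
  \lambda:=\frac{\kappa}{20\sqrt n},\qquad \+h:=\mu W^{-1}\e-\w,\qquad
  \+\xi:=\left(\frac\theta\lambda-1\right)\+h,\qquad
  \alpha:=\frac\lambda\theta\le1.
\end{equation*}
Since $\+r=-\theta\w+\sigma\+h$ and $\w^T\+h=0$, one has $\+r^T\+\xi\ge0$. So the
first condition in \eqref{eq:inexact} holds.

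Let $P$ be the orthogonal projector onto the range of $DA^T$. The scaled steps
$\+d_x:=\alpha D^{-1}\dx$ and $\+d_z:=\alpha D\dz$ are the images of
$-\lambda\w+(1-\lambda)\+h$ under $I-P$ and $P$. With
$m:=\min(\norm{P\w},\norm{(I-P)\w})$, it will be shown by induction that
\begin{equation}
  \label{eq:short}
  \norm{\+h}\le\kappa\lambda m/2,\qquad w_i^2\ge0.9\mu.
\end{equation}
This is true at a central point. Whenever it holds,
\begin{equation*}
  \tfrac12\lambda m\le\min(\norm{\+d_x},\norm{\+d_z})\le\tfrac32\lambda m,\qquad
  \max(\norm{\+d_x},\norm{\+d_z})\le0.075\kappa\sqrt\mu.
\end{equation*}
As $\alpha\norm{\+\xi}\le\norm{\+h}$, the second condition in
\eqref{eq:inexact} is satisfied.

Each $x_i$ and $z_i$ changes by less than a tenth of its value, so each diagonal
entry of $D$ changes by less than a factor $2$. The identities
\begin{equation*}
  \norm{P\w}=\min_{A\tilde{\x}=\+b}\norm{D^{-1}\tilde{\x}},\qquad
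  \norm{(I-P)\w}=\min_{\tilde{\y}}\norm{D(\+c-A^T\tilde{\y})}
\end{equation*}
then show that $m^+\ge m/2$. The new products are
$(w_i^+)^2=\mu^++d_{x,i}d_{z,i}$ with $\mu^+=(1-\lambda)\mu$, and
\begin{equation*}
  \norm{\+d_x}\norm{\+d_z}\le
  \min\left(0.006\mu,\;0.113\kappa\lambda m\sqrt\mu\right).
\end{equation*}
Therefore $(w_i^+)^2\ge0.9\mu\ge0.9\mu^+$ and
$\norm{\+h^+}\le\kappa\lambda m/4\le\kappa\lambda m^+/2$. This proves
\eqref{eq:short}.

At every iterate,
$0\le-\sum_i\ln(w_i^2/\mu)\le\sum_i(w_i^2/\mu-1)^2\le0.001$. So each step lowers
$\phi$ by at least $\nu\lambda-0.001\ge0.15$ and is accepted by the inexact
method. It multiplies the gap by $1-\lambda$, which proves (b).

\section{Discussion}
\label{sec:discussion}

The two terms in Theorem~\ref{thm:lower} correspond to the two ways in which the
absorbers can pay for a step. Their initial weight allows $\sum\lambda^2$ to be
about $1/n$ over the whole run, which leads to $nL^2$ iterations. Centering adds
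about $\lambda/\nu$ per step to this allowance, which leads to $\nu L$.

Much of the construction serves to exclude a third way. A step can end where
$x_i$ and $z_i$ are both small, and the next Newton direction then overshoots
and gives the node a large weight. Lemma~\ref{lem:corner} bounds this effect,
the offsets in \eqref{eq:offset} confine it to one node in each layer, and the
exponent $1+\eta$ in $\Phi$ makes it negligible. The sawteeth allow the same
absorbers to work at every scale of $\mu$. The stages damp the return vector,
which must be fed back because $Q$ is orthogonal.

The closest earlier results are the bounds of order $n^{1/3}$ in
\cite{todd1994,todd1996} and the work of Bertsimas and Luo \cite{bertsimas1997},
who showed that several potential reduction algorithms attain their
$O(\sqrt nL)$ bounds. Powell \cite{powell1993} proved that Karmarkar's primal
algorithm can need order $n$ iterations on a discretized circle. The
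constructions in \cite{deza2008,allamigeon2018} force the central path to turn
many times. An argument based only on the shape of that path cannot give
Theorem~\ref{thm:lower}, since the path can always be followed in $O(\sqrt nL)$
steps. The long-step methods of \cite{peng2002,ai2005} reach or approach this
bound by changing the direction. Theorem~\ref{thm:lower} shows that a better
step size rule could not have achieved the same.

Some ingredients are borrowed. The variables $x_i\pm z_i$ go back to Minty
\cite{minty1962}. Formula \eqref{eq:node} is the smoothing function of
\cite{chen1993,kanzow1996}, and it is combined with an orthogonal matrix in the
algorithm of \cite{jiang2026}. Imitating a curved constraint by logarithmically
many folds is the idea of Ben-Tal and Nemirovski \cite{bental2001}. Repeated
constraints are used to carry weight in \cite{deza2008}, and the symmetry of the
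iterates on a self-dual program is used in \cite{ytm1994}.

Theorem~\ref{thm:lower} concerns a common primal and dual step size, and its $L$
measures accuracy rather than input length. It does not cover corrector
directions or rules that vary $\nu_k$ by an unbounded factor. It also leaves open
whether the factor $n^{-\gamma}$ and the restriction $L\le n^{1/3}$ can be
removed.

\end{document}
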